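# A four-point criterion for strong saddle points and its sharp Sobolev threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Gong's existence theorem for symmetric strong vector quasi-equilibrium problems uses a two-point condition which, for a lower semicontinuous function, characterizes the existence of strong minimizers on all compact convex sets. We ask whether its two-player analogue, a four-point condition, characterizes strong saddle points in the same way. We prove that it does for separately semicontinuous functions in locally convex spaces whose positive scalarizations are continuous and of class $W^{1,2}$ on each product of two segments. No convexity of the function is assumed. The exponent 2 is sharp: for every $1\le p<2$, some real Hölder continuous function of class $W^{1,p}$ on the square satisfies the condition and has no saddle point.

**Keywords** Strong saddle point · Minimax theorem · Four-point condition · Vector-valued function · Sobolev space

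## 1 Introduction and preliminaries

Let $X,Y,Z$ be real locally convex Hausdorff spaces, and let $E\subset X$, $D\subset Y$ be nonempty convex sets. We order $Z$ by a closed convex pointed cone $C$, so that $z_1\le z_2$ means $z_2-z_1\in C$. Let $f:E\times D\to Z$, $K\subset E$ and $L\subset D$. Following Gong (2007), we call $(\bar x,\bar y)\in K\times L$ a *strong saddle point* of $f$ on $K\times L$ if
$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\quad\text{for all }(x,y)\in K\times L.$$

Gong (2007) obtained such points on products of compact convex sets when $f$ is continuous, properly quasi-convex in $x$ and properly quasi-concave in $y$, in the sense of Ferro (1989). His Lemma 2.1 splits the proper quasi-convexity of a lower semicontinuous function $h$ into quasi-convexity and the following property:
$$\text{for all }x_1,x_2\text{ there is }x\in[x_1,x_2]\text{ with }h(x)\le h(x_i),\quad i=1,2.\tag{1.1}$$
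Step (I) in the proof of his Theorem 3.1 shows that (1.1) alone gives $h$ a least value on every nonempty compact convex set. The converse is clear. So (1.1) is the exact solvability condition for one player.

For two players, the corresponding condition is the following.

**(F)** *For all $x_1,x_2\in E$ and $y_1,y_2\in D$ there are $x\in[x_1,x_2]$ and $y\in[y_1,y_2]$ such that*
$$f(x,y_j)\le f(x_i,y),\quad i,j=1,2.$$

We call (F) the *four-point condition*. It becomes (1.1) when $f$ does not depend on $y$. It holds if $f$ has a strong saddle point on every product of nonempty compact convex sets. Is the converse true? The difficulty is that (F) compares values only on the four sides of $[x_1,x_2]\times[y_1,y_2]$, and does not even involve $f(x,y)$.

The closest earlier result known to us is due to Shapley (1964): a real matrix has a saddle point if all its $2\times2$ submatrices have one. His hypothesis is (F) with $x,y$ restricted to the endpoints, which already excludes $f(x,y)=xy$ on $[-1,1]^2$. Sion (1958) assumed quasi-convexity and quasi-concavity. Kindler and Trost (1989), König (1992), Yu and Yuan (1998) and Ricceri (2018) worked with connectedness in place of convexity. Sebestyén (1990) gave necessary and sufficient conditions of a different kind for a single saddle point problem. For vector-valued functions, see also Tanaka (1994) and Gong (2008).

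In this paper we show that the answer depends on the regularity of $f$. The converse holds for continuous functions of class $W^{1,2}$, and for vector-valued functions under the hypotheses of Theorem 3.1. It fails for continuous functions of class $W^{1,p}$ whenever $p<2$, even if the pairs in (F) are replaced by $k$-tuples for a fixed $k$ (Theorem 4.1). To our knowledge, both results are new already for real functions on a square.

We use the following terminology. As in Gong (2007), $h$ is *lower semicontinuous* if every set $\{x:h(x)\le z\}$ is closed in the domain of $h$. It is *upper semicontinuous* if $-h$ is lower semicontinuous. We write $C^*$ for the cone of continuous linear functionals that are nonnegative on $C$. By the separation theorem, $z\in C$ if and only if $\xi(z)\ge0$ for all $\xi\in C^*$. A segment may be a single point.

Let $Q=[0,1]^2$. We need two standard facts (Ziemer 1989, Chap. 2).

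- A continuous function on $Q$ belongs to $W^{1,p}$ if and only if it is absolutely continuous on almost all horizontal and vertical segments and its partial derivatives belong to $L^p$. It is then absolutely continuous on almost all segments of any fixed direction.
- If $\varphi\in W^{1,p}$ and $a<b$, then $\min\{b,\max\{a,\varphi\}\}\in W^{1,p}$. Almost everywhere, its gradient equals $\nabla\varphi$ on $\{a<\varphi<b\}$ and $0$ elsewhere.

## 2 The four-point condition

This section contains three lemmas. The first two concern a continuous function $\varphi:Q\to\mathbb R$. For a closed rectangle $R=I\times J\subset Q$, put
$$\alpha(R)=\max_{y\in J}\min_{x\in I}\varphi(x,y),\qquad \beta(R)=\min_{x\in I}\max_{y\in J}\varphi(x,y).$$
Then $\alpha(R)\le\beta(R)$, with equality exactly when $\varphi$ has a saddle point on $R$.

**Definition 2.1** *A gap pair $(R,\Lambda)$ consists of a rectangle $R$ and an interval $\Lambda=(a,b)$ with $\alpha(R)\le a<b\le\beta(R)$. Its weight is $|\Lambda|^2=(b-a)^2$, and its carrier is $\operatorname{int}R\cap\varphi^{-1}(\Lambda)$.*

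Both sides of such a rectangle have positive length.

**Lemma 2.1** *Assume that $\varphi$ satisfies* (F)*, and let $(I\times J,(a,b))$ be a gap pair. Then there are $m\in[a,b]$ and divisions $I=I_1\cup I_2$, $J=J_1\cup J_2$ into adjacent closed intervals such that*

(i) *if $m<b$, then $(I_1\times J,(m,b))$ and $(I_2\times J,(m,b))$ are gap pairs;*

(ii) *if $m>a$, then $(I\times J_1,(a,m))$ and $(I\times J_2,(a,m))$ are gap pairs.*

*Proof* Divide $I$ at a point $s$ into a left part $I_1$ and a right part $I_2$. The difference $\alpha(I_1\times J)-\alpha(I_2\times J)$ is continuous in $s$. It is nonnegative at the left end of $I$ and nonpositive at the right end, so it vanishes for some $s$. Treating $J$ in the same way, we obtain
$$\alpha(I_1\times J)=\alpha(I_2\times J)=m_1,\qquad \beta(I\times J_1)=\beta(I\times J_2)=m_2 .$$

Choose $y_j\in J$ with $\varphi(\cdot,y_j)\ge m_1$ on $I_j$, and $x_i\in I$ with $\varphi(x_i,\cdot)\le m_2$ on $J_i$. Let $x,y$ be given by (F). Then $x\in I_j$ and $y\in J_i$ for some $i,j$, and hence
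$$m_1\le\varphi(x,y_j)\le\varphi(x_i,y)\le m_2 .$$

Put $m=\min\{b,\max\{a,m_1\}\}$. If $m<b$, then $m_1\le m$, and (i) follows from $\beta(I_j\times J)\ge\beta(I\times J)$. If $m>a$, then $m\le m_1\le m_2$, and (ii) follows from $\alpha(I\times J_i)\le\alpha(I\times J)$. □

We call the pairs in (i) and (ii) the *children* of the given pair. Their carriers are disjoint subsets of its carrier.

The next lemma says that a gradient of controlled energy cannot be nearly constant on a carrier. Its last step is the classical length–area argument.

**Lemma 2.2** *Assume that $\varphi\in W^{1,2}$, and let $(R,\Lambda)$ be a gap pair with carrier $U$. For $M>0$ put $\kappa(M)=e^{-16M}(4\sqrt M+2)^{-2}$. If $\int_U|\nabla\varphi|^2\le M|\Lambda|^2$, then*
$$\int_U|\nabla\varphi-v|^2\ge\kappa(M)|\Lambda|^2\quad\text{for every }v\in\mathbb R^2.\tag{2.1}$$
*In particular, every gap pair satisfies $\int_U|\nabla\varphi|^2\ge\kappa(1)|\Lambda|^2$.*

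*Proof* After reflections and a translation, we may assume that both coordinates of $v$ are nonnegative and that $R=[0,w]\times[0,h]$. Let $\Lambda=(a,b)$ and
$$u=\frac{\min\{b,\max\{a,\varphi\}\}-a}{b-a}.$$
Then $0\le u\le1$. The function $u$ takes the value $0$ on every horizontal section of $R$ and the value $1$ on every vertical section. Write $t^-=\max\{-t,0\}$, and set
$$A=\int_R|\nabla u|^2\le M,\qquad B=\int_R\big((u_x^-)^2+(u_y^-)^2\big).$$
The left side of (2.1) is at least $B|\Lambda|^2$. It therefore suffices to prove that
$$\varepsilon:=(4\sqrt A+2)\sqrt B\ \ge\ e^{-8A}.\tag{2.2}$$
The function $1-u(w-y,h-x)$ on $[0,h]\times[0,w]$ has the same section properties and the same $A,B$. So we may assume that $w\le h$.

Since $u$ has a zero on each horizontal section, for almost all $y$ we have
$$\max_xu(x,y)^2\le w\int_0^wu_x^2\,dx,\qquad u(0,y)\le\int_0^wu_x^-\,dx .$$
These inequalities give
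$$\|u\|_{L^2(R)}\le w\sqrt A,\qquad \int_0^wu(0,h-t)\,dt\le w\sqrt B.\tag{2.3}$$
Since $u$ takes the value $1$ on each vertical section, for almost all $x$ we have
$$1-u(x,h)\le1-u(x,h)^2\le2\int_0^hu\,u_y^-\,dy .$$
By (2.3) and the Cauchy–Schwarz inequality, $\int_0^w(1-u(t,h))\,dt\le2w\sqrt{AB}$.

Put $q(t)=u(t,h)-u(0,h-t)$ for $0<t<w$. We have shown that $\int_0^w(1-q)\le\varepsilon w/2$. As $q\le1$, the set $\{q<1/2\}$ has measure at most $\varepsilon w$. On the other hand, integration along the segment from $(0,h-t)$ to $(t,h)$ gives, for almost all $t$,
$$q(t)^2\le2t\int_0^t|\nabla u(s,h-t+s)|^2\,ds .$$
The map $(s,t)\mapsto(s,h-t+s)$ preserves area, and $1/t$ is decreasing. Hence, if $\varepsilon<1$,
$$2A\ge\int_0^w\frac{q(t)^2}{t}\,dt\ge\frac14\int_{\varepsilon w}^w\frac{dt}t=\frac14\log\frac1\varepsilon .$$
This proves (2.2). For the last assertion, take $M=1$ and $v=0$, and note that $\kappa(1)<1$. □

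The third lemma is an auxiliary compactness argument that reduces the problem to two dimensions.

**Lemma 2.3** *Assume that $f:E\times D\to Z$ is lower semicontinuous in $x$ and upper semicontinuous in $y$. If $f$ has a strong saddle point on every product of two segments, then it has one on every product of nonempty compact convex sets $K\subset E$, $L\subset D$.*

*Proof* We first prove the conclusion for given $K,L$ under the following assumption:

$(*)$ $f$ has a strong saddle point on $K'\times J$ for every nonempty compact convex $K'\subset K$ and every segment $J\subset L$.

Taking $J=\{y\}$, we see that $f(\cdot,y)$ has a least value $m(y)$ on $K$. If $(x,y)$ is a strong saddle point on $K\times[y_1,y_2]$, then $m(y)=f(x,y)\ge f(x,y_j)\ge m(y_j)$. Thus the closed sets
$$\{y\in L:m(y)\ge m(y')\}=\bigcap_{x\in K}\{y\in L:f(x,y)\ge m(y')\},\qquad y'\in L,$$
have the finite intersection property. So $m$ has a greatest value $v=m(\bar y)$.

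Call a nonempty compact convex set $K'\subset K$ *covered* if, for some $y\in L$, it lies in the relatively open set $W_y=\{x\in K:f(x,y)\not\le v\}$. The set $K$ is not covered. By compactness, the intersection of a chain of uncovered sets is uncovered. Zorn's lemma gives a minimal uncovered set $K_0$.

Suppose that $K_0$ has two points. A closed hyperplane strictly separating them divides $K_0$ into proper compact convex subsets $K_1,K_2$. By minimality, $K_j\subset W_{y_j}$ for some $y_1,y_2\in L$. Let $(x_0,y_0)$ be a strong saddle point on $K_0\times[y_1,y_2]$, and choose $j$ with $x_0\in K_j$. Then $f(x_0,y_j)\not\le v$, while $f(x_0,y_j)\le f(x,y_0)$ for all $x\in K_0$. Hence $K_0\subset W_{y_0}$, a contradiction.

Therefore $K_0=\{\bar x\}$, and $f(\bar x,y)\le v\le f(x,\bar y)$ on $K\times L$. So $(\bar x,\bar y)$ is a strong saddle point.

Now $(*)$ holds whenever $K$ is a segment. Thus strong saddle points exist on all products of a segment and a nonempty compact convex set. This is $(*)$ for the function $(y,x)\mapsto-f(x,y)$, and a second application of the argument finishes the proof. □

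## 3 Main result

We now prove that (F) is the exact solvability condition in the class $W^{1,2}$.

**Theorem 3.1** *Assume that*

(i) *$f:E\times D\to Z$ is lower semicontinuous in $x$ for each $y$, and upper semicontinuous in $y$ for each $x$;*

(ii) *for all $\xi\in C^*$, $x_1,x_2\in E$ and $y_1,y_2\in D$, the function*
$$(s,t)\mapsto\xi\big(f((1-s)x_1+sx_2,\ (1-t)y_1+ty_2)\big)$$
*is continuous on $Q$ and belongs to $W^{1,2}$.*

*Then $f$ has a strong saddle point on $K\times L$ for all nonempty compact convex sets $K\subset E$, $L\subset D$ if and only if $f$ satisfies* (F).

*Proof* A strong saddle point on $[x_1,x_2]\times[y_1,y_2]$ satisfies the inequalities in (F). We prove the converse in four steps.

(I) Let $\varphi:Q\to\mathbb R$ be continuous, belong to $W^{1,2}$ and satisfy (F). In steps (I)–(III) we show that $\varphi$ has a saddle point.

Suppose that $\alpha(Q)<\beta(Q)$. Let $\mathcal G_0$ consist of the pair $(Q,(\alpha(Q),\beta(Q)))$, and let $\mathcal G_{n+1}$ consist of the children of the members of $\mathcal G_n$. The carriers of the members of $\mathcal G_n$ are disjoint. Let $S_n$ be their total weight. By Lemma 2.2,
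$$S_n\le\kappa(1)^{-1}\int_Q|\nabla\varphi|^2 .$$

For a pair $(R,\Lambda)$ divided as in Lemma 2.1, define $z=z(R,\Lambda)\in[-1,1]$ by
$$b-m=\tfrac12(1-z)|\Lambda|,\qquad m-a=\tfrac12(1+z)|\Lambda| .$$
Its children have total weight $2(b-m)^2+2(m-a)^2=(1+z^2)|\Lambda|^2$. Thus
$$S_{n+1}-S_n=\sum_{\mathcal G_n}z^2|\Lambda|^2.\tag{3.1}$$
It follows that $S_n\ge S_0>0$ and $S_{n+1}-S_n\to0$.

(II) Fix a horizontal or vertical line $\ell$. Let $T_n$ be the total weight of the pairs in $\mathcal G_n$ whose open rectangle meets $\ell$. We claim that $T_n\to0$.

A child is counted in $T_{n+1}$ only if its parent is counted in $T_n$. If $\ell$ is vertical, at most one of the two children in Lemma 2.1(i) is counted. If $\ell$ is horizontal, the same holds for Lemma 2.1(ii). So the counted children of a pair have total weight at most
$$\frac{3+2|z|+3z^2}4\,|\Lambda|^2\le\Big(\frac78+\frac54z^2\Big)|\Lambda|^2 .$$
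By (3.1), $T_{n+1}\le\frac78T_n+\frac54(S_{n+1}-S_n)$, which proves the claim.

(III) Choose $M$ with $M^{-1}\int_Q|\nabla\varphi|^2<S_0/3$. Step functions are dense in $L^2$. So there are a finite rectangular grid and a vector field $V$, constant on each open cell, such that
$$\int_Q|\nabla\varphi-V|^2<\kappa(M)S_0/3 .$$
Divide $\mathcal G_n$ into three classes.

1. The pairs whose open rectangle meets a grid line. By (II), their total weight is less than $S_0/3$ for large $n$.
2. The other pairs whose carrier $U$ satisfies $\int_U|\nabla\varphi|^2>M|\Lambda|^2$. Since carriers are disjoint, their total weight is less than $S_0/3$.
3. The remaining pairs. On each of their carriers $V$ is constant, so (2.1) gives $|\Lambda|^2\le\kappa(M)^{-1}\int_U|\nabla\varphi-V|^2$. Their total weight is also less than $S_0/3$.

Hence $S_n<S_0$ for large $n$, contrary to (I). So $\varphi$ has a saddle point.

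(IV) Let $f$ satisfy (i), (ii) and (F). Fix segments $I\subset E$ and $J\subset D$. For $\xi\in C^*$, the function $\xi\circ f$ satisfies (F). By (I)–(III), its set $P_\xi$ of saddle points on $I\times J$ is nonempty, and it is compact.

Let $\xi=\xi_1+\dots+\xi_n$ with $\xi_l\in C^*$, and let $(\bar x,\bar y)\in P_\xi$. Given $x\in I$, apply (F) with $y_1=y_2=\bar y$. We obtain $x'\in[\bar x,x]$ such that
$$f(x',\bar y)\le f(\bar x,\bar y),\qquad f(x',\bar y)\le f(x,\bar y).$$
The numbers $\xi_l(f(\bar x,\bar y)-f(x',\bar y))$ are nonnegative, and their sum is nonpositive because $(\bar x,\bar y)\in P_\xi$. So they all vanish, and $\xi_l(f(\bar x,\bar y))\le\xi_l(f(x,\bar y))$ for each $l$. The same argument applies to the variable $y$. Thus $P_\xi\subset P_{\xi_1}\cap\dots\cap P_{\xi_n}$.

By compactness, all the sets $P_\xi$ have a common point. This is a strong saddle point of $f$ on $I\times J$. Lemma 2.3 completes the proof. □

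If $X,Y,Z$ are normed spaces, every locally Lipschitz $f$ satisfies (i) and (ii).

## 4 Sharpness of the exponent

In this section we show that the exponent 2 cannot be lowered, even if (F) is strengthened as follows.

**(F$_k$)** *For all $x_1,\dots,x_k$ and $y_1,\dots,y_k$ there are $x\in\operatorname{conv}\{x_i\}$ and $y\in\operatorname{conv}\{y_j\}$ such that $f(x,y_j)\le f(x_i,y)$ for all $i,j$.*

**Theorem 4.1** *Let $1\le p<2$ and $k\ge2$. There is a Hölder continuous function $\varphi:Q\to\mathbb R$ of class $W^{1,p}$ which satisfies* (F$_k$)*, and hence* (F)*, such that*
$$\max_y\min_x\varphi(x,y)\le-1,\qquad\min_x\max_y\varphi(x,y)\ge1.\tag{4.1}$$

We first construct a Hölder continuous example by adding faster and faster oscillations. We then concentrate its irregularity on a thin Cantor set.

Fix $k$. For real $k$-tuples $(x_i)$, $(y_j)$, write $I=\operatorname{conv}\{x_i\}$ and $J=\operatorname{conv}\{y_j\}$. For a bounded continuous function $g$ on $Q$ or $\mathbb R^2$, put
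$$d_g=\min_{x\in I}\max_jg(x,y_j)-\max_{y\in J}\min_ig(x_i,y).$$
Let $\Delta(g)\ge0$ be the supremum of $d_g$ over all tuples. Then (F$_k$) means that $\Delta(g)=0$. Also $|\Delta(g)-\Delta(g')|\le2\|g-g'\|_\infty$. In the plane we use the maximum norm.

**Lemma 4.1** *There is a Lipschitz function $\eta:\mathbb R^2\to[-1,1]$, of period 1 in each variable, such that*

(i) *for any $x_1,\dots,x_k$ there is $y$ with $\eta(x_i,y)=1$ for all $i$;*

(ii) *for any $y_1,\dots,y_k$ there is $x$ with $\eta(x,y_j)=-1$ for all $j$;*

(iii) *$\Delta(\eta)<2$.*

*Proof* We use the random choice of Erdős (1963). We want an $N\times N$ matrix of signs $s_{mn}$ with two properties. Any $k$ indices $m_i$ admit an $n$ with all $s_{m_in}=+$, and any $k$ indices $n_j$ admit an $m$ with all $s_{mn_j}=-$. Independent uniform signs fail with probability at most $2N^k(1-2^{-k})^N$. So such a matrix exists for large $N$.

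Divide the circle $\mathbb R/\mathbb Z$ into $N$ equal closed arcs $P_n$, and choose a Cantor set $\Gamma_n\subset\operatorname{int}P_n$. Let $A_n$ be the union of the arcs $P_m$ with $s_{mn}=+$. Every nonempty compact metric space is a continuous image of the Cantor set (Kechris 1995, Theorem 4.18). So whenever $A_n\neq\emptyset$ there is a continuous surjection $\pi_n:\Gamma_n\to A_n^k$. Put
$$H^+=\bigcup_{n:\,A_n\ne\emptyset}\{(x,y):y\in\Gamma_n,\ x\text{ is a coordinate of }\pi_n(y)\}.$$
This set is compact, and its horizontal sections are finite. Any $k$ points of the circle lie in a common horizontal section. Define $H^-$ in the same way, exchanging the variables and using the minus signs.

A point of $H^+\cap H^-$ would lie in some $\Gamma_m\times\Gamma_n$ and would force both $s_{mn}=+$ and $s_{mn}=-$. So the two sets are disjoint. Let $\delta^\pm$ be the distance to $H^\pm$, and lift
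$$\eta=\frac{\delta^--\delta^+}{\delta^-+\delta^+}$$
to the plane. This function is Lipschitz and equals $\pm1$ exactly on $H^\pm$. Hence (i) and (ii) hold.

If $|I|\ge1$ or $|J|\ge1$, then (i) and (ii) give $d_\eta\le0$. By periodicity, the remaining tuples may be taken in a compact set, on which $d_\eta$ is continuous. So it suffices to exclude $d_\eta=2$. In that case $I$ is covered by $k$ horizontal sections of $H^+$, and $J$ by $k$ vertical sections of $H^-$. Then $I$ and $J$ are points, so $d_\eta=0$, a contradiction. □

**Lemma 4.2** *There is a Hölder continuous function $g:Q\to\mathbb R$ satisfying* (F$_k$) *and* (4.1).

*Proof* Fix $\theta$ with $\Delta(\eta)/2<\theta<1$, and put $c=\theta-\Delta(\eta)/2$. Let $L_0\ge1$ be a Lipschitz constant of $\eta$. Set
$$\lambda=1+L_0/c,\qquad L_n=L_0\lambda^n,\qquad \ell_n=c\theta^n/L_n\le1.$$
Define $g_0=\eta|_Q$ and
$$g_{n+1}(x,y)=g_n(x,y)+\theta^n\eta(x/\ell_n,y/\ell_n).$$
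By induction, $g_n$ is $L_n$-Lipschitz. It therefore changes by at most $c\theta^n$ over a distance $\ell_n$.

Let $I,J\subset[0,1]$ be any closed intervals, and let $(x_i),(y_j)$ be any tuples in $[0,1]$. Apply Lemma 4.1 on a subinterval of length $\ell_n$ containing a minimizer or a maximizer. This gives
$$\min_{x\in I}\max_jg_{n+1}(x,y_j)\le\min_{x\in I}\max_jg_n(x,y_j)-(1-c)\theta^n\quad\text{if }|I|\ge\ell_n,\tag{4.2}$$
$$\max_{y\in J}\min_ig_{n+1}(x_i,y)\ge\max_{y\in J}\min_ig_n(x_i,y)+(1-c)\theta^n\quad\text{if }|J|\ge\ell_n.\tag{4.3}$$
The function $g_0$ satisfies (4.1). Taking $I=J=[0,1]$ and constant tuples, we see that every $g_n$ does.

We show by induction that $\Delta(g_n)\le2\theta^n$. This is clear for $n=0$. Let $I,J$ now be the convex hulls of the tuples. There are three cases.

1. Both have length at least $\ell_n$. Then (4.2) and (4.3) give $d_{g_{n+1}}\le2\theta^n-2(1-c)\theta^n=2c\theta^n$.
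2. Exactly one is shorter than $\ell_n$, say $I$. The first term of $d_{g_n}$ is at most $\max_jg_n(x_1,y_j)$, and the subtracted term is at least this number minus $c\theta^n$. So $d_{g_n}\le c\theta^n$. By (4.3), $d_{g_{n+1}}\le c\theta^n+\theta^n-(1-c)\theta^n=2c\theta^n$. The case of short $J$ is symmetric.
3. Both are shorter than $\ell_n$. Then the oscillation of $g_n$ on $I\times J$ is at most $c\theta^n$, so $d_{g_{n+1}}\le(\Delta(\eta)+c)\theta^n$.

Each bound is at most $2\theta^{n+1}$.

The uniform limit $g$ of the $g_n$ therefore satisfies (4.1) and $\Delta(g)=0$. Over a distance at most $(\theta/\lambda)^n$, it changes by at most $(L_0+2/(1-\theta))\theta^n$. So $g$ is Hölder continuous with exponent $\nu=\log(1/\theta)/\log(\lambda/\theta)\in(0,1)$. □

*Proof of Theorem 4.1* Let $g$ and $\nu$ be as in Lemma 4.2. Choose $r\in(0,1/4)$ with $4r^{2-p}<1$, and define $\gamma\in(0,1)$ by $r^\gamma=2^{-\nu}$. The constants $c_1,c_2,\dots$ below depend only on $g$ and $r$.

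(I) *Construction.* Let $\Gamma\subset[0,1]$ be the symmetric Cantor set whose $n$th stage consists of $2^n$ intervals of length $r^n$. By a *hole* we mean the closure of a component of $[0,1]\setminus\Gamma$. The holes created at stage $m\ge1$ have length $(1-2r)r^{m-1}$. Let $\chi$ be the associated Cantor function. It is constant on each hole and increases by $2^{-n}$ across each interval of stage $n$. Put
$$G(x,y)=g(\chi(x),\chi(y)).$$

We smooth $G$ away from $\Gamma\times\Gamma$, in the manner of Whitney (1934). The endpoints of the intervals of stage $n$ determine a grid in $Q$. Let $G_n$ agree with $G$ at its vertices and be affine in each variable on each cell. Then $\|G_n-G\|_\infty\le c_1r^{n\gamma}$. In each variable, $G_n$ is constant on every hole of stage at most $n$. Consequently its Lipschitz constant is at most $c_1r^{n(\gamma-1)}$.

For $0\le\rho\le1$, define $H(x,y,\rho)$ by
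$$H(\cdot,\cdot,0)=G,\qquad H(\cdot,\cdot,r^n)=G_{n+1}\quad(n\ge0),$$
with linear interpolation in $\rho$ between consecutive powers of $r$. Then $H$ is continuous and $|H-G|\le c_2\rho^\gamma$. For $\rho>0$ it is locally Lipschitz, and its three partial derivatives are bounded by $c_2\rho^{\gamma-1}$.

If $r^n\le\rho\le r^{n-1}$, every hole of length at least $\rho$ has stage at most $n$. Hence
$$H(\cdot,\cdot,\rho)\text{ is constant in each variable on every hole of length at least }\rho.\tag{4.4}$$

For $\sigma,\tau\in[0,1/2]$, put
$$\Psi(x,y,\sigma,\tau)=H(x,y,\sigma+\tau)+\frac{c_2}\gamma(\sigma-\tau)(\sigma+\tau)^{\gamma-1},$$
where the last term is $0$ at $\sigma=\tau=0$. The $\sigma$-derivative of $(\sigma-\tau)(\sigma+\tau)^{\gamma-1}$ is at least $\gamma(\sigma+\tau)^{\gamma-1}$, and its $\tau$-derivative is at most $-\gamma(\sigma+\tau)^{\gamma-1}$. Therefore
$$\Psi\text{ is nondecreasing in }\sigma\text{ and nonincreasing in }\tau.\tag{4.5}$$
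Let $\delta(x)=\operatorname{dist}(x,\Gamma)$, and define
$$\varphi(x,y)=\Psi(x,y,\delta(x),\delta(y)).$$
By (4.5),
$$\varphi(x,y)\le G(x,y)\ \text{ if }x\in\Gamma,\qquad\varphi(x,y)\ge G(x,y)\ \text{ if }y\in\Gamma.\tag{4.6}$$
Since $\chi(\Gamma)=[0,1]$ and $g$ satisfies (4.1), so does $\varphi$.

(II) *Regularity.* Write $\rho=\delta(x)+\delta(y)\le1$. Then $|\varphi-G|\le c_3\rho^\gamma$. Outside $\Gamma\times\Gamma$, the function $\varphi$ is locally Lipschitz and $|\nabla\varphi|\le c_3\rho^{\gamma-1}$.

Take two points at distance $t$. If $\rho\le4t$ at one of them, use the first bound and the $\gamma$-Hölder continuity of $G$. Otherwise $\rho\ge2t$ on the segment joining them, and the gradient bound applies. In both cases $\varphi$ changes by at most $c_4t^\gamma$.

The set $\{\rho\le r^n\}$ has area at most $9(2r)^{2n}$. Thus
$$\int_Q|\nabla\varphi|^p\le c_3^p\int_Q\rho^{-p}\le9c_3^pr^{-p}\sum_{n\ge0}(4r^{2-p})^n<\infty .$$
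Almost every horizontal or vertical section of $Q$ misses $\Gamma\times\Gamma$, and $\varphi$ is Lipschitz on such a section. Hence $\varphi\in W^{1,p}$.

(III) *Condition* (F$_k$). Let $(x_i),(y_j)$ be tuples with convex hulls $I,J$. The condition is trivial if $I$ or $J$ is a point, so we exclude this case.

Suppose first that neither interval lies in a hole. Then $I$ contains an endpoint of every hole that it meets, so $\chi(I\cap\Gamma)=\chi(I)$. The same holds for $J$. By (F$_k$) for $g$, there are $x\in I\cap\Gamma$ and $y\in J\cap\Gamma$ with $G(x,y_j)\le G(x_i,y)$ for all $i,j$. Now (4.6) gives $\varphi(x,y_j)\le\varphi(x_i,y)$.

Suppose next that at least one of $I,J$ lies in a hole. We use only continuity, (4.4) and (4.5), which are preserved when we exchange the variables and change the sign. So we may assume that $J$ lies in a hole of length $w$ and that $I$ lies in no longer hole. Let $y$ be one of the $y_j$ with least $\delta(y_j)$, and put
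$$I'=\{x\in I:\delta(x)\le w/2\}.$$
For $x\in I'$ we have $\delta(x)+\delta(y_j)\le w$. By (4.4) and (4.5),
$$\varphi(x,y_j)=\Psi(x,y,\delta(x),\delta(y_j))\le\varphi(x,y).\tag{4.7}$$

If $x_i\notin I'$, then $x_i$ lies in a hole of length $w'\ge2\delta(x_i)>w$. This hole does not contain $I$, so one of its endpoints $x'$ lies in $I'$. Since $\delta(x_i)+\delta(y)\le w'$, we get
$$\varphi(x_i,y)=\Psi(x',y,\delta(x_i),\delta(y))\ge\varphi(x',y).$$
Thus $I'$ is nonempty, and a minimizer $x$ of $\varphi(\cdot,y)$ on $I'$ satisfies $\varphi(x,y)\le\varphi(x_i,y)$ for every $i$. Together with (4.7), this proves (F$_k$). □

**Remark 4.1** We have not determined the threshold in the Hölder scale. For real functions on $Q$, condition (F) is sufficient at exponent 1 and insufficient at some positive exponent.

## 5 Application

We finish with two consequences of Theorem 3.1. The first replaces convexity of $f$ by a comparison on the boundaries of rectangles.

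**Corollary 5.1** *Let $f$ satisfy assumptions* (i) *and* (ii) *of Theorem 3.1. Assume that for all segments $I=[x_1,x_2]\subset E$ and $J=[y_1,y_2]\subset D$ there is a continuous function $g:I\times J\to Z$ such that*

(i) *$g$ is properly quasi-convex in $x$ and properly quasi-concave in $y$;*

(ii) *$f\le g$ on $I\times\{y_1,y_2\}$, and $g\le f$ on $\{x_1,x_2\}\times J$.*

*Then $f$ has a strong saddle point on every product of nonempty compact convex subsets of $E$ and $D$.*

*Proof* By Corollary 4.1 of Gong (2007), recalled in Sect. 1, $g$ has a strong saddle point $(x,y)$ on $I\times J$. Then
$$f(x,y_j)\le g(x,y_j)\le g(x_i,y)\le f(x_i,y).$$
So (F) holds, and Theorem 3.1 applies. □

The second consequence says that, for a real Lipschitz function, every failure of the minimax equality can be detected on the boundary of one rectangle.

**Corollary 5.2** *Let $E,D$ be nonempty compact convex subsets of normed spaces, and let $f:E\times D\to\mathbb R$ be Lipschitz. If $\max_y\min_xf<\min_x\max_yf$, then there are $x_1,x_2\in E$, $y_1,y_2\in D$ and $c\in\mathbb R$ such that*
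$$\min_{i=1,2}f(x_i,y)<c<\max_{j=1,2}f(x,y_j)\quad\text{for all }x\in[x_1,x_2],\ y\in[y_1,y_2].$$

*Proof* By Theorem 3.1, (F) fails for some $x_1,x_2,y_1,y_2$. So $\min_if(x_i,y)<\max_jf(x,y_j)$ for all $x,y$ in the two segments. Compactness gives $c$. □

**Example 5.1** Let $E=D=[-1,1]$, $Z=\mathbb R^2$, $C=\mathbb R^2_+$ and $a(t)=\sin10t$. Define
$$f(x,y)=\big(a(x)a(y),\ a(x)a(y)^3\big).$$

We check (F). If $a$ has zeros in both $[x_1,x_2]$ and $[y_1,y_2]$, take these zeros as $x,y$. If $a$ has a constant sign $s=\pm1$ on $[y_1,y_2]$, choose $x\in\{x_1,x_2\}$ minimizing $s\,a(x)$, and then $y\in\{y_1,y_2\}$ maximizing $a(x)a(y)$. This gives $f(x,y_j)\le f(x,y)\le f(x_i,y)$. The remaining case is symmetric.

So $f$ belongs to the class described by Theorem 3.1. Yet some lower level sets of $f(\cdot,y)$ are disconnected, and some $2\times2$ subgames have no strong saddle point. Neither Gong's hypothesis nor Shapley's holds.

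**Remark 5.1** Theorem 3.1 concerns fixed constraint sets, and it does not extend to the moving constraints of Gong's Definition 4.2. On $[-1,1]^2$, the Lipschitz function $f(x,y)=-|x|$ satisfies (F). But for $S(x,y)=[-\frac12-\frac x4,\ \frac12-\frac x4]$, no $x$ minimizes $f(\cdot,y)$ on $S(x,y)$.
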